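# Finding Any Maximal Bicluster of Expression Data Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

A δ-bicluster is a submatrix with mean squared residue at most δ, and it is maximal if no other δ-bicluster contains it. Cheng and Church observed that their node addition procedure need not reach a maximal δ-bicluster. We show that, unless P = NP, no polynomial-time algorithm always finds one, even when a maximal δ-bicluster of any size is accepted. This holds for symmetric $N\times N$ matrices over $\{-1,0,1\}$ at every fixed rational δ strictly between 0 and 1, and for two-valued matrices when δ is part of the input. For every fixed $C\ge2$ and $\theta>0$, the task stays hard if the score may reach $(1+N^{-\theta})\delta$ and the output need only avoid lying in a δ-bicluster at least $C$ times its size. Any constant relative slack in the score makes the task polynomial. Testing whether a given δ-bicluster is maximal is coNP-complete when δ is part of the input.

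**Keywords:** biclustering, mean squared residue, node addition, maximality, NP-hardness

## Introduction

Cheng and Church (2000) proposed to search a gene expression matrix for large and maximal submatrices of low mean squared residue. They treated the two goals differently. For size they offered an NP-hardness theorem and a greedy deletion heuristic. For maximality they introduced node addition, and they named two reasons why it can stop early: its test for adding a node is only a sufficient condition, and it works with the current score in place of the threshold δ. Both look like defects that a better procedure could remove. In this article we show that the goal itself is intractable.

Later lower bounds concern size. Peeters (2003) proved that finding a biclique of maximum area is NP-hard, and Tan (2007) proved inapproximability for a weighted version. Manurangsi (2018) ruled out $n^{1-\varepsilon}$-approximation of maximum bicliques, assuming the Small Set Expansion Hypothesis and NP ⊄ BPP. Such results do not settle maximality, since a maximal biclique can be grown greedily. The same is true in any model in which submatrices of biclusters are biclusters. Veroneze, Banerjee, and Von Zuben (2017) use this property to enumerate maximal biclusters in several numerical models.

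The mean squared residue lacks the property. Take a matrix with one row $(0,0)$ and three rows $(1,0)$, and let $\delta=3/64$. The first row is a δ-bicluster. Adding one more row raises its score to $1/16$, and adding two gives $1/18$. Adding all three gives $3/64$, so the whole matrix is a δ-bicluster.

Quasi-cliques behave similarly, and the closest result we know is that testing their maximality is NP-hard (Sanei-Mehri, Das, and Tirthapura, 2018). Chen and Toda (1995) studied the selection of maximal solutions in general.

A lower bound for *finding* a maximal solution needs more than one for *testing*. In the testing problem the reduction chooses the bicluster. In the search problem the algorithm chooses it, and may choose one that avoids the hard part of the instance. We therefore turn a Boolean formula into a matrix and a number $T$ with the following properties. If the formula is far from satisfiable, every δ-bicluster has at most $T$ elements. If it is satisfiable, *every* submatrix with at most $T$ elements, of whatever shape and score, lies inside a much larger δ-bicluster. The size of any maximal δ-bicluster then reveals which case holds.

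One tool in the proof is a gap for a quantity we call the gain, a relative of the quadratic ratio objective of Bhaskara *et al.* (2012). We derive the form we need from a theorem of Håstad (2001). The encoding of constraints in a linear subspace follows the geometric reductions of Guruswami *et al.* (2016) and Briët, Regev, and Saket (2017). Bhattiprolu (2026) uses a related device, tests at many dyadic scales, for subspace distortion.

The following sections construct the matrix and prove the two lower bounds. We then use a known sampling argument to show that the permitted slack in the score cannot be raised to a constant.

## Methods

Rows are genes, columns are conditions, and all inputs are rational. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The indicator vector of a set $S$ is $1_S$, and $\mathbf 1$ is the all-ones vector.

**Definition 1.** Let $I$ and $J$ be non-empty sets of rows and columns of $A=(a_{ij})$. The submatrix $(I,J)$ has *size* $|I||J|$ and *score*

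$$H(I,J)=\frac1{|I||J|}\sum_{i\in I,\,j\in J}(a_{ij}-a_{iJ}-a_{Ij}+a_{IJ})^2, \tag{1}$$

where $a_{iJ}$, $a_{Ij}$, and $a_{IJ}$ are its row, column, and overall means. It is a *δ-bicluster* if $H(I,J)\le\delta$. It is *contained* in $(I',J')$ if $I\subseteq I'$ and $J\subseteq J'$. A δ-bicluster is *maximal* if no other δ-bicluster contains it. A submatrix is *$C$-extendable* if it is contained in a δ-bicluster of at least $C$ times its size. □

A single element has score zero, so maximal δ-biclusters always exist. They are not $C$-extendable for any $C>1$.

**Lemma 1.** For a submatrix $(I,J)$, put

$$R=\frac1{|J|}\sum_{i\in I}\Big(\sum_{j\in J}a_{ij}\Big)^2,\qquad Q=\frac1{|I|}\sum_{j\in J}\Big(\sum_{i\in I}a_{ij}\Big)^2 .$$

Then

$$|I||J|\,H(I,J)=\sum_{i\in I,\,j\in J}a_{ij}^2-G,\qquad\text{where } Q\le G\le R+Q. \tag{2}$$

*Proof.* Expanding (1) gives $G=R+Q-|I||J|a_{IJ}^2$. The subtracted term is non-negative, and it is at most $R$ by the Cauchy–Schwarz inequality. □

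**Definition 2.** The *gain* of a matrix $V$ is

$$\rho(V)=\max_S\frac{\|V^{\mathsf T}1_S\|^2}{|S|},$$

where $S$ ranges over the non-empty sets of rows. □

**Lemma 2.** Let $F$ be obtained from $V$ by repeating each row $b$ times and each column $q$ times. Then $\|F\|^2=bq\|V\|^2$ and $\rho(F)=bq\,\rho(V)$, and this gain is attained by a set of at least $b$ rows. A block diagonal matrix made of copies of $F$ has the same norm and gain as $F$.

*Proof.* The matrix $F$ is the Kronecker product of $V$ with a $b\times q$ all-ones matrix, which gives its norm.

The convex function $\|V^{\mathsf T}x\|^2-\rho(V)\sum_i x_i$ is non-positive at the vertices of the unit cube, and hence throughout the cube. If $S$ contains $bx_i$ copies of row $i$, then

$$\|F^{\mathsf T}1_S\|^2=b^2q\|V^{\mathsf T}x\|^2\le bq\,\rho(V)|S|.$$

Equality holds when $S$ consists of all copies of an optimal set for $V$. In a block diagonal matrix, both the squared norm of the sum of a set of rows and the number of rows add over the blocks. □

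The next lemma replaces real entries by discrete ones. It rests on the standard Fourier estimate for inner product matrices. The entrywise square of $A$ is written $A\circ A$.

**Lemma 3.** Let $0<\beta\le1$, and let $Z_0$ have at most $t$ rows, at most $t$ columns, and entries in $[-\beta,\beta]$. Let $p$ be a prime and $q=p^2$. Let $Z$ be obtained by repeating every row and column of $Z_0$ exactly $q$ times. In time polynomial in $p$ and the input length, one can construct a matrix $A$ over $\{-1,0,1\}$ with

$$\|A-Z\|\le\frac{3tq}{\sqrt p},\qquad \|A\circ A-\beta\mathbf 1\mathbf 1^{\mathsf T}\|\le\frac{3tq}{\sqrt p}. \tag{3}$$

If $Z_0$ is symmetric, so is $A$. If $\beta=1$, then $A$ has no zero entries.

*Proof.* For each value $z$ occurring in $Z_0$, fix a function $f_z:\mathbb F_p\to\{-1,0,1\}$ with $\lfloor p\beta\rfloor$ non-zero values, of which $\lfloor p(\beta+z)/2\rfloor$ equal $1$. The mean of $f_z$ is within $2/p$ of $z$, and the mean of $f_z^2$ is within $1/p$ of $\beta$. Replace each entry $z$ by the symmetric $q\times q$ block $(f_z(x\cdot y))$, indexed by $x,y\in\mathbb F_p^2$.

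Let $f$ be $f_z$ or $f_z^2$, and write $f(a)=\sum_j\hat f_j\omega^{ja}$ with $\omega=e^{2\pi i/p}$. By Parseval's identity and the Cauchy–Schwarz inequality, $\sum_j|\hat f_j|\le\sqrt p$. For $j\ne0$, the matrix $(\omega^{j\,x\cdot y})$ has orthogonal rows of length $p$, so its norm is $p$. The term $j=0$ is the mean of $f$.

The block $(f(x\cdot y))$ therefore differs from its target constant block by a matrix of norm at most $2p+p^{3/2}\le 3q/\sqrt p$. An array of at most $t\times t$ such differences has norm at most $t$ times as large. □

### Encoding a Formula

Consider formulas in conjunctive normal form with exactly three literals per clause. Call a formula *far* if every assignment violates at least a tenth of its clauses. We use the following consequence of Håstad (2001): there is a polynomial-time reduction from SAT that maps satisfiable instances to satisfiable formulas and unsatisfiable instances to far formulas.

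Given a formula, choose a real number $s$ and a real number $z_i$ for each variable. Attach five numbers $a_v$ to each clause. The first three correspond to its literals, and equal $z_i$ for a positive literal and $s-z_i$ for a negative one. The last two are arbitrary, subject to the five summing to $3s$. Pair each $a_v$ with $a'_v=s-a_v$.

The number of pairs, $\nu$, is five times the number of clauses. The vectors $(a_v,a'_v)_{v\le\nu}$ arising from all these choices form a rational subspace $U\subseteq\mathbb R^{2\nu}$. Call a pair *heavy* if both its members have absolute value at least 1.

**Lemma 4.** If the formula is satisfiable, $U$ contains a vector $u_0$ in which every pair is $(1,0)$ or $(0,1)$. If the formula is far, then in every vector of $U$ the number of heavy pairs is at least $1/100$ of the number of coordinates of absolute value at least 6.

*Proof.* For the first claim, take $s=1$ and a satisfying 0/1 assignment. Each clause has one, two, or three true literals, so its last two numbers can be chosen in $\{0,1\}$.

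For the second claim, suppose first that $|s|<5$. Every coordinate of absolute value at least 6 then belongs to a heavy pair, and the claim follows.

Suppose now that $|s|\ge5$. Declare variable $i$ true when $z_i/s>1/2$. In a violated clause, the first three numbers $a_v/s$ are at most $1/2$. If all five were at distance less than $1/5$ from $\{0,1\}$, their sum would be less than $3\cdot\frac15+2\cdot\frac65=3$. So some pair in the clause has $|a_v|,|a'_v|\ge|s|/5\ge1$. This gives at least $\nu/50$ heavy pairs, and there are only $2\nu$ coordinates. □

Let $M$ be the linear map on $\mathbb R^{2\nu}$ that replaces each pair $(a,a')$ by $(a+a',a-a')$. For $0\le l\le r$, define

$$M_l=M^{\otimes l}\otimes\mathrm{Id}^{\otimes(r-l)}.$$

Then $M_l^{\mathsf T}M_l=2^l\,\mathrm{Id}$. Write $n_\tau(y)$ for the number of coordinates of $y$ with absolute value at least $\tau$.

**Lemma 5.** If the formula is far, then for all $u\in U^{\otimes r}$ and $\tau>0$,

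$$\sum_{l=0}^{r-1}2^{-l}\,n_\tau(M_lu)\le\frac{3600\|u\|^2}{\tau^2}. \tag{4}$$

*Proof.* By scaling $u$ we may assume $\tau=6$. Let $\psi(a)=\min(a^2,1)$, and consider

$$\psi(a)+\psi(a')-\tfrac12\big(\psi(a+a')+\psi(a-a')\big). \tag{5}$$

The subtracted term is at most $\min(a^2+a'^2,1)$. Hence (5) is always non-negative, and it is at least 1 for a heavy pair.

Let $\Phi_l$ be $2^{-l}$ times the sum of $\psi$ over the coordinates of $M_lu$. For $l<r$, partition these coordinates into fibers by fixing all tensor indices except the $(l+1)$st. Since $M_lu\in(MU)^{\otimes l}\otimes U^{\otimes(r-l)}$, each fiber is a vector of $U$. Applying $M$ to every fiber produces $M_{l+1}u$. Summing (5) over the pairs of all fibers and using Lemma 4 gives

$$\Phi_l-\Phi_{l+1}\ge\frac{2^{-l}\,n_6(M_lu)}{100}.$$

Now sum over $l$, and use $\Phi_0\le\|u\|^2$ and $\Phi_r\ge0$. □

**Lemma 6.** Fix an even $r\ge2$. From a formula one can construct in polynomial time a rational $h\times d$ matrix $V$, with $h\ge d=(2\nu)^r$, entries in $[-1,1]$, and $\|V\|^2\le r$, such that

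- $\rho(V)\ge r/2$ if the formula is satisfiable;
- $\rho(V)\le7200$ if the formula is far.

*Proof.* Let $\Pi$ be the orthogonal projection onto $U^{\otimes r}$, which can be computed by Gaussian elimination. For each $l=0,\dots,r-1$, take $2^{r-l-1}$ copies of $2^{-r/2}M_l\Pi$ and equally many copies of its negative. Stack all these matrices to form $V$. Each has norm at most 1, which bounds the entries. Also $V^{\mathsf T}V=r\Pi$, so $\|V\|^2\le r$.

Suppose the formula is satisfiable, and let $u=u_0^{\otimes r}$. Then $\|u\|^2=\nu^r$, and $M_lu$ has $2^l\nu^r$ non-zero coordinates, all equal to $\pm1$. The set $S$ of coordinates where $Vu$ equals $2^{-r/2}$ thus has $r2^{r-1}\nu^r$ elements, and

$$\frac{\|V^{\mathsf T}1_S\|^2}{|S|}\ge\frac{\langle1_S,Vu\rangle^2}{|S|\,\|u\|^2}=\frac{|S|}{2^r\nu^r}=\frac r2 .$$

Suppose the formula is far, and let $y$ be a unit vector. By (4), the number of coordinates of $Vy$ that are at least $\tau>0$ is

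$$\sum_{l=0}^{r-1}2^{r-l-1}\,n_{2^{r/2}\tau}(M_l\Pi y)\le\frac{1800}{\tau^2}.$$

So the $j$th largest coordinate is at most $\sqrt{1800/j}$, and $\langle1_S,Vy\rangle\le2\sqrt{1800|S|}$ for every $S$. Maximizing over $y$ gives $\|V^{\mathsf T}1_S\|^2\le7200|S|$. □

### The Expression Matrix

We place many copies of $V$ in a narrow strip of columns, and their transposes in a narrow strip of rows. Because there are many copies, the shorter side of a small submatrix leaves most of them almost untouched. Because the strips are narrow, a whole strip can be added at little cost in size.

Fix an integer $C\ge2$ and a number $\theta>0$. Take $V$ from Lemma 6 with $r=8\cdot10^6C$, and set

$$L=512C^2h^2,\qquad B=rL,\qquad t=L(Bh+d),\qquad\gamma=\frac{15000}{ht}.$$

We need numbers $0<\lambda\le\beta\le1$ satisfying

$$\delta=\beta-2\lambda^2\gamma. \tag{6}$$

They are chosen in one of two ways.

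- **Three levels.** Given a fixed rational $\delta\in(0,1)$, take $\lambda=\delta$ and $\beta=\delta+2\delta^2\gamma$. Repeating all clauses a constant number of times makes $\gamma$ small enough that $\beta\le1$.
- **Two levels.** Take $\lambda=\beta=1$ and $\delta=1-2\gamma$. This is positive because $\gamma<1/4$.

Let $p$ be the least prime with

$$p\ge\max\big\{9t^4/\lambda^4,\ (\lambda^2\gamma)^{-\lceil1/\theta\rceil}\big\}. \tag{7}$$

By Bertrand's postulate, $p$ is polynomially bounded in the length of the formula. Put

$$q=p^2,\quad b=Bq,\quad k=bh,\quad w=Lqd,\quad N=tq=Lk+w,\quad K=bq,\quad T=kN.$$

These definitions give

$$rw=bd\le k,\qquad k\le N\le2Lk,\qquad\gamma T=15000K. \tag{8}$$

Let $F$ be the $k\times qd$ matrix obtained by repeating the rows of $V$ $b$ times and its columns $q$ times. Let $P$ be the block diagonal matrix with $L$ copies of $F$, and let

$$Z=\begin{pmatrix}0&P\\P^{\mathsf T}&0\end{pmatrix}.$$

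Denote the first $Lk$ indices by $X$ and the last $w$ by $Y$. The set $X$ splits into $L$ *groups* of $k$ indices, one for each copy of $F$. By Lemma 2,

$$\|P\|^2=\|F\|^2\le rK,\qquad\rho(P)=\rho(F)=K\rho(V). \tag{9}$$

The matrix $\lambda Z$ is obtained from a symmetric $t\times t$ matrix with entries in $[-\beta,\beta]$ by repeating rows and columns $q$ times. Our expression matrix $A$ is the symmetric $N\times N$ matrix that Lemma 3 produces from it. Its entries are $\pm1$ in the two-level case. The whole construction takes polynomial time.

By (7), both errors in (3) are at most $\lambda^2q/t$. Since $q^2\le K$, we have

$$\|A-\lambda Z\|\le\lambda\sqrt K. \tag{10}$$

Moreover, the sum of the squared entries of any submatrix differs from $\beta|I||J|$ by at most $N\lambda^2q/t\le\lambda^2K$. With $G$ as in Lemma 1, this gives

$$\Big|\,|I||J|\big(\beta-H(I,J)\big)-G\,\Big|\le\lambda^2K. \tag{11}$$

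**Lemma 7.** If the formula is far, every submatrix of $A$ with score at most $\delta+\lambda^2\gamma$ has size at most $T$.

*Proof.* Suppose such a submatrix has size greater than $T=kN$. Then $|I|$ and $|J|$ both exceed $k$. By (8), (9), and Lemma 6,

$$\|Z1_I\|^2=\|P^{\mathsf T}1_{I\cap X}\|^2+\|P1_{I\cap Y}\|^2\le7200K|I|+rKw\le7201K|I|.$$

By (10), $\|A1_I\|\le86\lambda\sqrt{K|I|}$. As $A$ is symmetric, $Q\le7396\lambda^2K$. The same argument applied to $J$ gives $R\le7396\lambda^2K$.

By (6), $\beta-H(I,J)\ge\lambda^2\gamma$. Lemma 1 and (11) now yield

$$\gamma|I||J|\le(2\cdot7396+1)K<15000K=\gamma T,$$

which is a contradiction. □

### Node Addition

A satisfying assignment supplies a way to enlarge every small submatrix, whether or not it is a δ-bicluster.

**Lemma 8.** If the formula is satisfiable, every submatrix of $A$ of size at most $T$ is contained in a δ-bicluster of size at least $CT$.

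*Proof.* Let $|I||J|\le T$. Since $A$ is symmetric, we may assume $|I|\le|J|$. Put $x=\max(|I|,k)$. By (8),

$$x\le\sqrt T\le k\sqrt{2L}=32Ch^2b,\qquad |J|\le T/x,\qquad w\le k\le T/x\le N. \tag{12}$$

*Adding conditions.* By (12), $|J\cup Y|\le2T/x$. Adding arbitrary further columns if necessary, choose $J'\supseteq J\cup Y$ with

$$T/x\le|J'|\le2T/x.$$

*Adding genes.* By Lemmas 2 and 6, there is a set $W$ of rows of $F$ with

$$b\le|W|\le k,\qquad\|F^{\mathsf T}1_W\|^2\ge rK|W|/2.$$

Call a group *free* if it contains at most $b/8$ elements of $I$. At most $8x/b\le256Ch^2\le L/2$ groups are not free. Let $g=\lceil Cx/|W|\rceil$. By (12), $g\le32C^2h^2\le L/2$, so we can choose $g$ free groups.

Form $I'$ by adding to $I$ the copy of $W$ in each chosen group. Since $Cx\le g|W|\le(C+1)x$ and $|I|\le x$, we have

$$Cx\le|I'|\le(C+2)x,\qquad|I'|\le2g|W|.$$

As $C\ge2$, it follows that

$$CT\le|I'||J'|\le4CT. \tag{13}$$

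*The new score.* In a chosen group, $I'$ consists of $W$ and a disjoint set $S$ with $|S|\le|W|/8$. By (9),

$$\|F^{\mathsf T}1_{W\cup S}\|\ge\sqrt{rK|W|/2}-\sqrt{rK|W|/8}=\sqrt{rK|W|/8}.$$

Different groups use different columns of $P$, so

$$\|P^{\mathsf T}1_{I'\cap X}\|^2\ge grK|W|/8\ge rK|I'|/16.$$

The vector on the left is the restriction of $Z1_{I'}$ to $Y$, and $Y\subseteq J'$. By (10), the quantity $Q$ of the submatrix $(I',J')$ therefore satisfies

$$\sqrt Q\ge\lambda\sqrt K\,\big(\sqrt r/4-1\big)\ge\lambda\sqrt{rK}/8 .$$

Lemma 1, together with (11), (8), and (13), gives

$$|I'||J'|\big(\beta-H(I',J')\big)\ge\lambda^2K\Big(\frac r{64}-1\Big)\ge120000\,C\lambda^2K=2\lambda^2\gamma\cdot4CT\ge2\lambda^2\gamma|I'||J'|.$$

By (6), $H(I',J')\le\delta$. □

## Results

### Finding a Maximal Bicluster

**Theorem 1.** Fix an integer $C\ge2$ and a number $\theta>0$. Consider the task of finding, in a symmetric $N\times N$ matrix, a submatrix that has score at most $(1+N^{-\theta})\delta$ and is not $C$-extendable. The task is NP-hard in each of the following cases:

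(a) the entries lie in $\{-1,0,1\}$, and δ is any fixed rational number in $(0,1)$;

(b) the entries lie in $\{-1,1\}$, and δ is part of the input.

In particular, finding a maximal δ-bicluster is NP-hard in both cases.

*Proof.* Given a formula that is either satisfiable or far, construct $A$ with three levels for (a) and two levels for (b). Let $(I,J)$ be any valid answer. By (7), $N^{-\theta}\le p^{-\theta}\le\lambda^2\gamma$. Since $\delta<1$, the score of $(I,J)$ is at most $\delta+\lambda^2\gamma$.

If the formula is far, then $|I||J|\le T$ by Lemma 7. If it is satisfiable, then $|I||J|>T$, because otherwise $(I,J)$ would be $C$-extendable by Lemma 8. Comparing the size of the answer with $T$ thus decides SAT. Finally, every maximal δ-bicluster is a valid answer. □

Case (b) also covers 0/1 matrices, because the map $a\mapsto(a+1)/2$ divides every score by 4.

Case (a) covers every non-trivial rational threshold for data recorded as down-regulated, unchanged, or up-regulated. If $\delta\ge1$, the whole matrix is a δ-bicluster by Lemma 1. If $\delta=0$, every submatrix of a δ-bicluster is again one, so adding nodes one at a time reaches a maximal δ-bicluster.

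### Testing Maximality

One might hope at least to recognize the runs in which node addition has succeeded.

**Theorem 2.** Given a $\pm1$ matrix, a threshold δ, and a δ-bicluster, deciding whether the bicluster is maximal is coNP-complete. This holds even when the bicluster includes all the conditions.

*Proof.* A larger δ-bicluster containing the given one certifies non-maximality, so the problem is in coNP.

For hardness, take $V$ from Lemma 6 with $r=45000$. Apply Lemma 3 to $V$ with $\beta=1$, $t=h$, and the least prime $p\ge9h^2$. The result is a $\pm1$ matrix $D$ with $n=hq$ rows and $m=dq$ columns, and the error in (3) is at most $q$.

A perturbation changes the square root of the gain by at most the norm of the perturbation. By Lemmas 2 and 6, $\rho(D)\le86^2q^2$ if the formula is far, and $\rho(D)\ge149^2q^2$ if it is satisfiable. Put $\kappa=\lceil7396q/d\rceil$. Since $q\ge d$, we have $7396q^2\le m\kappa\le7397q^2$. Hence

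$$\rho(D)\le m\kappa\ \text{ in the far case},\qquad\rho(D)\ge3m\kappa\ \text{ in the satisfiable case}. \tag{14}$$

From a Sylvester–Hadamard matrix of order $O(n)$, take mutually orthogonal $\pm1$ vectors $y_0,\dots,y_n$, each with sum zero. Form a matrix with two kinds of rows:

- $\kappa$ copies of $y_i\otimes\mathbf 1$ for each $i=1,\dots,n$, where $\mathbf 1$ has length $m$;
- one row $y_0\otimes f$ for each row $f$ of $D$.

Let $I$ be the set of rows of the first kind, let $J$ be the set of all columns, and let $\delta=1-1/n$. Every row sums to zero, so $G=Q$ in Lemma 1 for submatrices that use all the columns. By orthogonality, any set $S$ of rows of the second kind satisfies

$$H(I\cup S,J)=1-\frac{n\kappa^2+\|D^{\mathsf T}1_S\|^2/m}{(n\kappa+|S|)^2}.$$

In particular $H(I,J)=\delta$. For non-empty $S$, the score is at most δ exactly when

$$\frac{\|D^{\mathsf T}1_S\|^2}{|S|}\ge m\Big(2\kappa+\frac{|S|}n\Big).$$

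The right side lies between $2m\kappa$ and $3m\kappa$. By (14), $(I,J)$ is maximal if the formula is far, and it is not maximal if the formula is satisfiable. □

### Relaxing the Threshold

The slack $N^{-\theta}$ in Theorem 1 cannot be replaced by a constant unless P = NP. The algorithm showing this is an application of the centroid sampling of Inaba, Katoh, and Imai (1994). Shenmaier (2012) gave a related approximation scheme for choosing a subset of low variance.

**Algorithm 1 (Maximality with Slack).**

**Input:** An $n\times m$ matrix $A$, a threshold $\delta\ge0$, and $\varepsilon>0$.

**Output:** A submatrix with score at most $(1+\varepsilon)\delta$ that no δ-bicluster properly contains.

**Initialization:** Let $J$ be the set of all conditions, and let $I$ consist of one gene. For each gene $i$, put $v_i=(a_{ij}-a_{iJ})_{j\in J}$. Put $s=\lceil1/\varepsilon\rceil$.

**Iteration** over all $s$-tuples of genes, with repetition allowed:

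1. Compute the mean $c$ of the vectors $v_i$ in the tuple.
2. Sort all genes by increasing $\|v_i-c\|$.
3. For each initial segment $S$ of this order, replace $I$ by $S$ if $|S|>|I|$ and $H(S,J)\le(1+\varepsilon)\delta$.

After the last tuple, return $(I,J)$.

**Theorem 3.** Algorithm 1 is correct, and its running time is $n^{\lceil1/\varepsilon\rceil}$ times a polynomial in $1/\varepsilon$ and the input length.

*Proof.* The bounds on the time and the score are immediate. For a gene set $S$ with mean vector $\mu_S$, and for any vector $c$,

$$\frac1{|S|}\sum_{i\in S}\|v_i-c\|^2=mH(S,J)+\|c-\mu_S\|^2. \tag{15}$$

A δ-bicluster containing the output has the form $(I^*,J)$. The mean $c$ of $s$ independent uniform samples from $I^*$ has expected squared distance $mH(I^*,J)/s$ from $\mu_{I^*}$. Some tuple therefore makes the left side of (15) at most $(1+\varepsilon)m\delta$ for $S=I^*$.

For that tuple, the initial segment of length $|I^*|$ has no larger mean squared distance from $c$. By (15), its score is at most $(1+\varepsilon)\delta$. So the output has $|I|\ge|I^*|$, and the containment is not proper. □

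On $N\times N$ matrices over $\{-1,0,1\}$, a slack $\varepsilon=N^{-o(1)}$ gives running time $2^{N^{o(1)}}$. The task with such a slack is thus not NP-hard under polynomial-time reductions, unless NP has subexponential-time algorithms. In this sense the range of slack in Theorem 1 is best possible.

## Discussion

The usual response to the hardness of finding a maximum bicluster is to accept a maximal one. For the mean squared residue, that concession does not restore tractability. Unless P = NP, no polynomial-time combination of deletion, addition, or any other steps can guarantee maximality. Nor can it guarantee that its output is within a constant factor in size of every δ-bicluster containing it.

Two weaker guarantees remain available. One can add nodes until no single node fits under the threshold, and one can relax the threshold as in Algorithm 1. The latter keeps every condition and does not start from a prescribed bicluster. It marks the limit of Theorem 1 and is not a practical substitute for node addition.

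The lower bounds concern the worst case. We have not tried to reduce the very large degree of the polynomial in the reduction, and the results do not say how often node addition misses an extension on measured data. For two-valued matrices, our threshold approaches the largest possible score as the instance grows. We do not know whether finding a maximal δ-bicluster in such matrices is NP-hard at a fixed threshold.
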